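# The Limits of Spectral Deconfounding in Gaussian Perturbed Sparse Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hidden confounding adds a perturbation $b$ to the $s$-sparse coefficient vector of a linear model. If $\|b\|_2\le\rho$, spectral deconfounding is known to attain the Lasso rate, under design conditions, as long as $R=\rho\sqrt{p/(\sigma^2s\log p)}$ is bounded. We determine how far this can be improved for Gaussian designs with unknown covariance, bounded variances and eigenvalues bounded from below. For large $n$ and $n\le p\le(n/s)^\alpha$ with $\alpha$ fixed, the minimax $\ell_1$-error is of order

$$\sigma s\sqrt{\frac{\log p}{n}}\left(1+\frac{R}{\min\{\sqrt{p/n},\ \log(e+R),\ \log p\}}\right).$$

Thus no estimator keeps the Lasso rate when $R\to\infty$. The logarithmic gain in the denominator is attained by a signed combination of Lava weight matrices. If also $p\ge n^{1+1/\alpha}$, the Lasso cannot attain this gain after any spectral transformation computed from the singular values, whatever its penalty. We also find the order of the loading strength needed for consistency when the number of confounders is unrestricted.

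## 1. Introduction

A sparse regression coefficient is hard to recover when unobserved variables influence the predictors together with the response. The observed regression vector is then $\beta+b$, where $\beta$ is the sparse parameter of interest and $b$ is a bias. Even if $\|b\|_2$ is very small, $Xb$ can be large, because $b$ may point in a direction in which the predictors vary strongly.

Ćevid, Bühlmann and Meinshausen (2020) proposed to shrink the large singular values of $X$ before running the Lasso. For $p\ge n$, and under conditions on the transformed design, their analysis gives

$$\|\hat\beta-\beta\|_1\lesssim \sigma s\sqrt{\frac{\log p}{n}}+\|b\|_2\sqrt{\frac{sp}{n}} \tag{1.1}$$

for the Trim transform and for the Lava estimator of Chernozhukov et al. (2017). The first term dominates under their assumption

$$\textbf{(A1')}\qquad \|b\|_2^2=O(s\sigma^2\log p/p).$$

Non-identifiability only forces an error of order $\sqrt s\|b\|_2$. This suggests that the factor $\sqrt{p/n}$ in (1.1) might be removable, and that the denominator $p$ in (A1') might be replaced by $n$. We show that neither is possible. When $p$ is at most polynomial in $n/s$, (A1') is necessary for every estimator. Beyond (A1'), the bound (1.1) can be improved by at most a logarithmic factor, which we determine.

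### 1.1 Relation to other work and our contribution

Spectral deconfounding has been extended to confidence intervals (Guo et al., 2022), additive models (Scheidegger et al., 2025), and nonlinear links with a bounded number of weaker confounders (Wang and Shah, 2025). These papers give sufficient conditions for the confounding to be negligible. For $b=0$, minimax rates are classical (Raskutti et al., 2011). We know of no earlier lower bound in which the perturbation is amplified by $\sqrt{p/n}$.

The closest work in technique is Lu (2026). It finds the minimax rate for one linear functional of a dense regression vector when $p\asymp n$ and the condition number is bounded, using a contour integral of empirically calibrated ridge resolvents. Our estimator shares the idea of combining such resolvents. Earlier, Kong and Valiant (2018) and Chen et al. (2024) handled an unknown covariance by polynomial approximation, and Bach (2021) studied extrapolation in the ridge parameter. The effect studied here is absent from Lu's regime: it requires both $p/n$ and the condition number to diverge. Priors that couple the covariance with the coefficients also appear in the lower bounds of Cai and Guo (2017).

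We make three contributions:

1. A minimax lower bound, based on chains of hidden variables whose posterior is exactly Gaussian.
2. An estimator that attains this bound when $p$ is at most polynomial in $n/s$. It needs no compatibility assumption on a transformed design.
3. A single distribution on which no spectral transformation improves the second term of (1.1), when $p/n$ is at least a fixed power of $n$.

## 2. The models

Fix a constant $M\ge6$. In both models the rows of $X\in\mathbb R^{n\times p}$ are i.i.d. $N(0,\Sigma)$, where $\Sigma$ is unknown and

$$\lambda_{\min}(\Sigma)\ge1,\qquad \max_j\Sigma_{jj}\le M.$$

The vector $\beta$ has at most $s\ge1$ non-zero entries.

### 2.1 Confounding model

Let $\mathcal C(s,\gamma)$ be the class of models

$$Y=X\beta+H\delta+\nu,\qquad X=H\Gamma+E.$$

Here $H,E,\nu$ are independent, with i.i.d. centered Gaussian rows of covariance $I_q$, $\Sigma_E$ and $\sigma_\nu^2\le1$. We require $I\preceq\Sigma_E\preceq2I$, $\|\delta\|_2\le1$ and $\Gamma\Gamma^T\succeq\gamma^2I_q$. The number $q$ of confounders is arbitrary.

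### 2.2 Perturbed linear model

For $\rho\ge0$ and $\sigma>0$, let $\mathcal P(s,\rho,\sigma)$ be the class of models

$$Y=X(\beta+b)+\epsilon,\qquad\|b\|_2\le\rho,$$

where $\epsilon$ is independent of $X$ and has i.i.d. centered Gaussian entries of variance at most $\sigma^2$.

Projecting $H\delta$ on $X$ gives $b=\Sigma^{-1}\Gamma^T\delta$. Ćevid et al. (2020, Section 4.4) show that $\|b\|_2^2\le\operatorname{cond}(\Sigma_E)\|\delta\|_2^2/\gamma^2$. Hence

$$\mathcal C(s,\gamma)\subset\mathcal P(s,\sqrt2/\gamma,\sqrt2). \tag{2.1}$$

## 3. Methodology

### 3.1 Spectral transformations

We call any $n\times n$ matrix $F$ that is a measurable function of $XX^T$ a *spectral transformation*. The associated estimator is

$$\hat\beta_{F,\lambda}\in\arg\min_{\beta'}\Big\{\tfrac1n\|F(Y-X\beta')\|_2^2+\lambda\|\beta'\|_1\Big\}. \tag{3.1}$$

This includes every rule that computes new singular values from the old ones. Examples are Trim, Lava, Puffer, and PCA adjustment with the number of components chosen from the spectrum.

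### 3.2 Extrapolated Lava

Let $k\ge1$ be an integer and $z_0=Mp/n$. For $j=1,\dots,k$ put

$$z_j=z_0(1+j/k),\qquad A_j=(XX^T/n+z_jI_n)^{-1},\qquad\kappa_j=n/\operatorname{Tr}A_j.$$

Define

$$m=\Big(\sum_{j=1}^k\kappa_j^{-1/2}\Big)^{-2},\qquad \pi_j=\frac m{\kappa_j}\prod_{l\ne j}\frac{\sqrt{\kappa_l}+\sqrt{\kappa_j}}{\sqrt{\kappa_l}-\sqrt{\kappa_j}},\qquad W_k=m\sum_{j=1}^k\pi_jA_j.$$

The loss and the penalty level are

$$\mathcal L_k(\beta')=\tfrac1n(Y-X\beta')^TW_k(Y-X\beta'),\qquad \lambda_k=C_0\Big(e^{5k}\sigma\sqrt{\tfrac{\log p}n}+\frac\rho k\sqrt{\tfrac p{ns}}\Big),$$

where $C_0$ is a large constant depending on $M$. The estimator has two steps.

1. Let $\hat\beta^{(1)}$ minimize $\mathcal L_1+\lambda_1\|\cdot\|_1$. This is a Lava estimator.
2. Let $\hat\beta$ be any stationary point of $\mathcal L_k+\lambda_k\|\cdot\|_1$ on the ball $\|\beta'-\hat\beta^{(1)}\|_1\le40s\lambda_1$.

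Stationarity means that, for all $\beta'$ in the ball,

$$\nabla\mathcal L_k(\hat\beta)^T(\beta'-\hat\beta)+\lambda_k(\|\beta'\|_1-\|\hat\beta\|_1)\ge0. \tag{3.2}$$

Every local minimum qualifies. The $\pi_j$ alternate in sign, so $W_k$ need not be of the form $F^TF$. The side constraint for a nonconvex loss follows Loh and Wainwright (2015).

### 3.3 Some intuition

The matrix $\kappa_jX^TA_jX/n$ approximates $\kappa_j\Sigma(\Sigma+\kappa_jI)^{-1}$, which is roughly $\Sigma$ with its eigenvalues capped at order $p/n$. This cap produces the factor $\sqrt{p/n}$ in (1.1). The signed combination lowers the cap to $m\asymp p/(nk^2)$ and inflates the noise by a factor exponential in $k$. A logarithmic $k$ balances the two effects.

The lower bound has the same tradeoff. Take a chain of $3k$ hidden variables. One predictor is the normalized sum of the first $k$, and the response depends on the normalized sum of the last $k$. The other predictors measure consecutive differences along the chain, in unknown directions.

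By telescoping, the two sums differ by a combination of these differences with coefficient norm $O(k)$. This combination is the perturbation. Its norm shrinks by $\sqrt{p/n}$ when each measurement is spread over about $p/n$ columns. After averaging over the unknown directions, the correlation between the two ends of the chain is exponentially small in $k$. The data then do not reveal which predictor is active.

## 4. Theoretical results

### 4.1 Notation

We write $c,C$ for positive constants depending only on $M$, and on $\alpha$ where it appears. The operator norm is $\|\cdot\|$. Put

$$R=\rho\sqrt{\frac p{\sigma^2s\log p}},\qquad L(x)=\min\left\{\sqrt{\frac pn},\ \log\Big(e+\frac{\min(n,\,p\rho^2/\sigma^2)}{s\log x}\Big)\right\}.$$

Assumption (A1') corresponds to $R=O(1)$. We use two conditions on the dimensions.

- **(D1)** $p\ge n\ge2$ and $s\log p\le c_0n$, for a sufficiently small $c_0=c_0(M)$.
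- **(D2)** $p\le(n/s)^\alpha$, for a fixed $\alpha\ge1$.

We call $\psi$ the *minimax rate* in a given norm if two things hold. Some estimator has error at most $C\psi$ with probability at least $1-C/p$ throughout the class. Every estimator has error at least $c\psi$ with probability at least $1/2$ somewhere in the class.

### 4.2 Main result for the perturbed linear model

**Theorem 1.** *Assume (D1) and (D2). For $r\in\{1,2\}$, the minimax rate for $\|\hat\beta-\beta\|_r$ over $\mathcal P(s,\rho,\sigma)$ is*

$$\sigma s^{1/r}\sqrt{\frac{\log p}n}\left(1+\frac R{\min\{\sqrt{p/n},\ \log(e+R),\ \log p\}}\right).$$

*In particular, the Lasso rate is attainable if and only if $R=O(1)$.*

### 4.3 Lower and upper bounds

Theorem 1 follows from two bounds that do not need (D2).

**Theorem 2.** *Assume (D1) and let $r\in\{1,2\}$. For every estimator there is a model in $\mathcal P(s,\rho,\sigma)$ under which, with probability at least $1/2$,*

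$$\|\hat\beta-\beta\|_r\ge c\,s^{1/r}\left(\sigma\sqrt{\frac{\log(p/s)}n}+\frac{\rho}{L(n/s)}\sqrt{\frac p{ns}}\right).$$

**Theorem 3.** *Assume (D1) and let $k=\lceil L(p)/12\rceil$. Under every model in $\mathcal P(s,\rho,\sigma)$, with probability at least $1-C/p$, every extrapolated Lava estimate satisfies*

$$\|\hat\beta-\beta\|_r\le C\,s^{1/r}\left(\sigma\sqrt{\frac{\log p}n}+\frac{\rho}{L(p)}\sqrt{\frac p{ns}}\right),\qquad r\in\{1,2\}.$$

*The Lava estimate $\hat\beta^{(1)}$ satisfies the same bound with $L(p)$ replaced by $1$.*

### 4.4 Performance of spectral transformations

One might hope to obtain the logarithmic gain from a better choice of $F$. The next result excludes this, even with an oracle penalty.

**Theorem 4.** *Assume (D1), $\rho>0$, and $p\ge Cn$ for a sufficiently large $C$. There is one model in $\mathcal P(s,\rho,\sigma)$ such that, for every spectral transformation $F$, the following holds with probability at least $1/3$. For all $\lambda>0$ and all solutions of (3.1),*

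$$\|\hat\beta_{F,\lambda}-\beta\|_1\ge c\,\rho\sqrt{\frac{sp}n}\,\sqrt{\frac{\log(p/n)}{\log p}}.$$

Suppose that (D2) holds and $p\ge n^{1+1/\alpha}$. The last factor is then bounded below, so (1.1) is the best worst-case rate among the estimators (3.1). All of them are suboptimal when $R\to\infty$.

### 4.5 Consequences for the confounding model

Ćevid et al. (2020) obtain the Lasso rate for $\gamma\gtrsim\sqrt p$. For consistency, the boundary lies much lower.

**Corollary 5.** *Let $n\to\infty$ under (D2), and suppose that $\gamma_*:=\sqrt{p/n}/\log p\to\infty$.*

1. *If $\gamma/\gamma_*\to\infty$, suitably tuned extrapolated Lava is $\ell_2$-consistent uniformly over $\mathcal C(s,\gamma)$.*
2. *If $\gamma\le c\gamma_*$ and $n$ is large, every estimator has $\ell_2$-error at least $c$ with probability at least $1/2$ under some model in $\mathcal C(s,\gamma)$.*
3. *Let also $p\ge n^{1+1/\alpha}$ and $\gamma=\sqrt{p/n}/10$. Extrapolated Lava has $\ell_1$-error $O_p(\sqrt s/\log p)$ uniformly over $\mathcal C(s,\gamma)$. For large $n$, this class contains a model under which each estimator (3.1) with $\lambda>0$ has $\ell_1$-error at least $c\sqrt s$ with probability at least $1/3$.*

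For fixed $s$, part 3 gives confounding that can be removed consistently in $\ell_1$-norm, although no spectral transformation followed by the Lasso removes it.

## 5. Discussion

Under (D1) and (D2), the assumption (A1') marks exactly where the Lasso rate ends. Past this point at most a logarithm can be gained, and signed weights attain the optimal gain.

The results have several limits. Without (D2), our bounds need not match: they contain $\log(p/s)$ and $\log p$ respectively, and we only have $L(p)\le L(n/s)\le L(p)+\log\log p$. The hard examples use $10n$ confounders, so they do not settle the case $q=o(n)$. The proofs use Gaussianity. Finally, extrapolated Lava is tuned with $s,\rho,\sigma$ and $M$, and its constants are large. We make no claim about its performance at practical sample sizes.

## Appendix A.

### A.1 A design with hidden chains

Fix $k\ge1$ and put $q=10n$ and $N=\lfloor n/(3k)\rfloor$. Let $D:\mathbb R^{3k}\to\mathbb R^{3k-1}$ be given by $(D\zeta)_i=\zeta_i-\zeta_{i+1}$. Let $\varphi$ and $\psi$ be $k^{-1/2}$ times the indicators of the first and the last $k$ coordinates. The partial sums $w_i=\sum_{l\le i}(\varphi_l-\psi_l)$ lie in $[0,\sqrt k]$, and

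$$\varphi-\psi=D^Tw,\qquad\|w\|_2\le\sqrt3\,k. \tag{A.1}$$

Let $\zeta(x,\xi)$ be the unique vector with $\varphi^T\zeta=x$ and $D\zeta=\xi$. Each of its entries is within $\|\xi\|_1$ of $x/\sqrt k$. Hence

$$x^2\le\|\zeta(x,\xi)\|_2^2\le6x^2+18k^2\|\xi\|_2^2.$$

For $V=(V_1,\dots,V_N)$ with $V_j\in\mathbb R^{q\times(3k-1)}$, define a quadratic form on $\mathbb R^N\times\mathbb R^q$ by

$$\mathcal E_V(x,h)=\|h\|_2^2+\sum_{j=1}^N\|\zeta(x_j,V_j^Th)\|_2^2.$$

Draw $V$, $X^\circ\in\mathbb R^{n\times N}$ and $H\in\mathbb R^{n\times q}$ from the joint density proportional to

$$\exp\Big\{-\frac q2\|V\|_F^2-\frac12\sum_{i=1}^n\mathcal E_V(X^\circ_{i\cdot},H_{i\cdot})\Big\}. \tag{A.2}$$

This function is integrable because $\mathcal E_V(x,h)\ge\|x\|_2^2+\|h\|_2^2$. Given $V$, the rows $(x,h)$ are i.i.d. centered Gaussian with precision form $\mathcal E_V$. If $\|V\|\le3$, then

$$\operatorname{diag}\Big(\tfrac16I_N,\ \tfrac1{163k^2}I_q\Big)\preceq\operatorname{Cov}(x,h\mid V)\preceq I, \tag{A.3}$$

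and the upper bound holds for every $V$.

For $\tau>0$ and $\omega\in\{0,1\}^N$ with $s$ ones, let

$$Y=\tau\sum_{j=1}^N\omega_j(X^\circ_j-HV_jw)+\epsilon,$$

where $X^\circ_j$ is the $j$-th column and $\epsilon\sim N(0,\sigma^2I_n)$ is independent of the rest.

**Proposition 6.** *There are absolute constants $c_1,C_1$ with the following property. Suppose $N\ge C_1s$ and*

$$e^{-k/21}\min(n,\,ns\tau^2/\sigma^2)\le c_1s\log(N/s). \tag{A.4}$$

*Let $r\in\{1,2\}$ and let $\hat\omega(X^\circ,H,Y)$ be a possibly randomized estimator. Then there are $\omega$ and $V$ with $\|V\|\le3$ such that*

$$\mathbb P_\omega\big(\|\hat\omega-\omega\|_r\ge s^{1/r}/4\mid V\big)\ge1/2.$$

**Proof.** *Step 1: two likely events.* Integrating $X^\circ$ out of (A.2) leaves a nonnegative quadratic form in each $V_j^TH_{i\cdot}$. So, given $H$, the matrix $V$ is centered Gaussian with covariance at most $I/q$. It has at most $n$ columns. Anderson's inequality and the standard bound on the norm of a Gaussian matrix give $\mathbb P(\|V\|>3)\le e^{-q/2}$.

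Given $V$, the rows of $H$ are standard Gaussian on the orthogonal complement of the columns of $V$. This space has dimension at least $9n$. Hence the event $\mathcal G=\{HH^T\succeq nI\}$ has probability at least $1-e^{-n/2}$.

*Step 2: the posterior.* Condition on $(X^\circ,H)\in\mathcal G$ and write the singular value decomposition $H=\sum_{i\le n}d_iu_io_i^T$. Put

$$x_{ij}=u_i^TX^\circ_j,\qquad\xi_{ij}=d_iV_j^To_i,\qquad t_i=q/d_i^2\le10.$$

The sum of a quadratic form over the rows is unchanged when the rows are mixed by an orthogonal matrix. Up to a constant and terms involving only the part of $V$ orthogonal to the $o_i$, the exponent in (A.2) is therefore

$$-\frac12\sum_{i,j}\big\{t_i\|\xi_{ij}\|_2^2+\|\zeta(x_{ij},\xi_{ij})\|_2^2\big\}.$$

Thus the vectors $\zeta_{ij}=\zeta(x_{ij},\xi_{ij})$ are conditionally independent. The law of $\zeta_{ij}$ is $N(0,B_i)$ conditioned on $\varphi^T\zeta=x_{ij}$, where $B_i=(I+t_iD^TD)^{-1}$. By (A.1),

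$$u_i^T(X_j^\circ-HV_jw)=x_{ij}-w^T\xi_{ij}=\psi^T\zeta_{ij}\sim N(a_ix_{ij},v_i),$$

with

$$a_i=\frac{\psi^TB_i\varphi}{\varphi^TB_i\varphi},\qquad v_i=\min_a(\psi-a\varphi)^TB_i(\psi-a\varphi).$$

*Step 3: decay along the chain.* We use the decay of inverses of band matrices (Demko et al., 1984) in an elementary form. Since $I\preceq B_i^{-1}\preceq41I$, we have $v_i\ge1/41$ and $\varphi^TB_i\varphi\ge1/41$. Moreover $B_i=\frac1{41}\sum_{l\ge0}J^l$, where $J=I-B_i^{-1}/41$ is tridiagonal and $\|J\|\le40/41$. As $\psi^TJ^l\varphi=0$ for $l\le k$, we obtain $|a_i|\le41e^{-k/41}$.

*Step 4: Fano's inequality.* Given $(X^\circ,H)$, the variables $u_i^TY$ are independent Gaussians with means $\tau a_iu_i^TX^\circ\omega$ and variances $\sigma^2+s\tau^2v_i$. The variances do not depend on $\omega$. On $\mathcal G$, the conditional Kullback–Leibler divergence between $\omega$ and $\omega'$ is therefore at most

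$$Ce^{-k/21}\frac{\tau^2\|X^\circ(\omega-\omega')\|_2^2}{\sigma^2+s\tau^2}.$$

By (A.3), the expectation of this expression is at most a constant times the left side of (A.4).

For $s\le N/8$, the sparse Varshamov–Gilbert lemma (Rigollet and Hütter, 2023, Chapter 4) gives a set $\Omega$ of binary vectors with $s$ ones, pairwise Hamming distances at least $s/2$, and $\log|\Omega|\ge cs\log(N/s)$. Draw $\omega$ uniformly from $\Omega$, independently of $(V,X^\circ,H)$.

Apply Fano's inequality conditionally on $(X^\circ,H)$ and integrate over $\mathcal G$. For small $c_1$ and large $C_1$, the error is at least $s^{1/r}/4$ with probability at least $3/4$. Discarding the event $\|V\|>3$ leaves a pair $(\omega,V)$ as claimed. ∎

### A.2 The design after extrapolation

The first lemma is a version of the deterministic equivalent for ridge resolvents (see Knowles and Yin, 2017; Cheng and Montanari, 2024). We prove it because we need relative errors and exponential tails with no bound on $\|\Sigma\|$.

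**Lemma 7.** *Let $z\ge\operatorname{Tr}(\Sigma)/n$ and $A=(XX^T/n+zI)^{-1}$. Put $\hat a=\operatorname{Tr}(A)/n$, $\bar a=\mathbb E\hat a$, $K=X^TAX/n$ and $\bar K=\Sigma(\Sigma+\bar a^{-1}I)^{-1}$. Then $1/(2z)\le\bar a\le1/z$. For fixed $u$ and $2\le t\le n/6$, each of the bounds*

$$|\hat a-\bar a|\le C\sqrt{t/n}\;\bar a,\qquad|u^T(K-\bar K)u|\le C\sqrt{t/n}\;u^T\bar Ku$$

*holds with probability at least $1-e^{-t}$.*

**Proof.** Jensen's inequality gives $\bar a\ge(\operatorname{Tr}\Sigma/n+z)^{-1}\ge1/(2z)$, and clearly $\bar a\le1/z$. Let $\hat\Sigma=X^TX/n$ and $T=(\hat\Sigma+zI)^{-1}$, so that $\operatorname{Tr}A=\operatorname{Tr}T-(p-n)/z$. By rank-one interlacing, replacing a row of $X$ changes $\hat a$ by at most $1/(nz)$. McDiarmid's inequality gives the first bound, and also $\mathbb E|\hat a-\bar a|\le C\bar a/\sqrt n$.

*The mean of $K$.* By rotation, take $\Sigma=\operatorname{diag}(\ell_i)$ and $X=Z\Sigma^{1/2}$ with independent standard Gaussian columns $Z_i$. Changing the sign of a column leaves $A$ unchanged, so $\mathbb EK$ is diagonal.

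Let $A^{(i)}$ be $A$ computed without column $i$, and let $a_i=Z_i^TA^{(i)}Z_i/n$. The Sherman–Morrison formula gives $K_{ii}=\ell_ia_i/(1+\ell_ia_i)$. Consequently

$$|K_{ii}-\bar K_{ii}|\le\bar K_{ii}\,|a_i-\bar a|/\bar a.$$

Given $A^{(i)}$, the variance of $a_i$ is at most $2/(nz^2)$. Also $|\operatorname{Tr}A^{(i)}-\operatorname{Tr}A|\le1/z$. Therefore $\mathbb E|a_i-\bar a|\le C\bar a/\sqrt n$, and

$$|u^T(\mathbb EK-\bar K)u|\le Cu^T\bar Ku/\sqrt n.$$

*Fluctuations.* Let $\mathcal I=\{i:\ell_i>4z\}$, so that $|\mathcal I|\le n/4$, and let $\mathcal J$ be its complement. Scale $u$ so that $\|u_{\mathcal I}\|_2^2+u_{\mathcal J}^T\Sigma u_{\mathcal J}/z=1$. Then $u^T\bar Ku\ge1/6$. Put

$$\chi=1+u_{\mathcal J}^T\hat\Sigma u_{\mathcal J}/z,\qquad\Xi=\|\Sigma^{1/2}T^{1/2}\|.$$

The function $f(Z)=u^TKu=\|u\|_2^2-zu^TTu$ satisfies

$$\|\nabla f\|_F^2=\frac4n\,\big(zu^TT\hat\Sigma Tu\big)\,\big(z\|\Sigma^{1/2}Tu\|_2^2\big).$$

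The first bracket is at most $u^TKu\le2\chi$, because $K\preceq I$ and $K\preceq\hat\Sigma/z$. For the second, $\sqrt z\|\Sigma^{1/2}Tu_{\mathcal I}\|_2\le\Xi$. The identity $zT=I-T\hat\Sigma$ gives $\sqrt z\|\Sigma^{1/2}Tu_{\mathcal J}\|_2\le1+\Xi\sqrt\chi$. Thus

$$\|\nabla f\|_F\le C\chi(1+\Xi)/\sqrt n.$$

If $v^T(\hat\Sigma+zI)v\le1$, then $\|\Sigma^{1/2}v_{\mathcal J}\|_2\le2$ and $\|Xv_{\mathcal I}\|_2\le\sqrt n+\|X_{\mathcal J}\|/\sqrt z$. Writing $s_{\min}$ for the smallest singular value, we get

$$\Xi\le2+\frac{\sqrt n}{s_{\min}(Z_{\mathcal I})}\Big(1+\frac{\|X_{\mathcal J}\|}{\sqrt{nz}}\Big),$$

where the second term is absent if $\mathcal I$ is empty.

The following three variables have bounded $L^{n/2}$-norms.

- The variable $\chi$ is stochastically at most $1+\chi^2_n/n$.
- The variable $\|X_{\mathcal J}\|/\sqrt{nz}$ has mean at most $3$ by Gordon's bound, and is $2/\sqrt n$-Lipschitz in $Z$.
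- For $x\ge1$, the variable $\sqrt n/s_{\min}(Z_{\mathcal I})$ exceeds $4x$ with probability at most $x^{-3n/4}$ (Halko et al., 2011, Proposition 10.4).

The Gaussian inequality $\|f-\mathbb Ef\|_{L^t}\le C\sqrt t\,\big\|\|\nabla f\|_F\big\|_{L^t}$ (Pisier, 1986) and Hölder's inequality now give $\|f-\mathbb Ef\|_{L^t}\le C\sqrt{t/n}$. Markov's inequality completes the proof. ∎

The next lemma shows that the weights $\pi_j$ cap the population spectrum at $m$. It uses a classical Chebyshev–Markov rational function (see Borwein and Erdélyi, 1995).

**Lemma 8.** *Suppose $\kappa_j\in[z_0,6z_0]$ and $\kappa_{j+1}-\kappa_j\ge z_0/k$ for all $j$. Let $g(x)=m\sum_j\pi_jx/(x+\kappa_j)$. Then, for all $x\ge0$,*

$$\frac{z_0}{k^2}\le m\le\frac{6z_0}{k^2},\qquad\sum_j|\pi_j|\le e^{5k},\qquad\tfrac14\min(x,m)\le g(x)\le\min(x,m).$$

**Proof.** The bounds on $m$ are immediate. Since $m\le\kappa_j$,

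$$\sum_j|\pi_j|\le\sum_j\prod_{l\ne j}\frac{(\sqrt{\kappa_l}+\sqrt{\kappa_j})^2}{|\kappa_l-\kappa_j|}\le\sum_j\frac{(24k)^{k-1}}{(j-1)!(k-j)!}=\frac{(48k)^{k-1}}{(k-1)!}\le e^{5k}.$$

Let $\vartheta=\sum_j\arctan\sqrt{x/\kappa_j}$ and $y=\sum_j\sqrt{x/\kappa_j}=\sqrt{x/m}$. Then

$$\frac{\sin^2\vartheta}{y^2}=\frac{m\,\big[\operatorname{Im}\prod_j(\sqrt{\kappa_j}+\mathrm i\sqrt x)\big]^2}{x\prod_j(x+\kappa_j)}.$$

The squared bracket is a polynomial in $x$ of degree at most $k$ that vanishes at $0$. Its value at $-\kappa_j$ is $-\frac14\prod_l(\sqrt{\kappa_l}+\sqrt{\kappa_j})^2$. The ratio therefore has residue $\pi_j\kappa_j$ at $-\kappa_j$ and equals $\sum_j\pi_j\kappa_j/(x+\kappa_j)$. Letting $x\to0$ shows that $\sum_j\pi_j=1$. Hence

$$g(x)=m\big(1-y^{-2}\sin^2\vartheta\big).$$

For $y\le1$, we have $y-y^3/3\le\vartheta\le y$, so $y-y^3/2\le\sin\vartheta\le y-y^3/7$. This gives $x/4\le g(x)\le x$. For $y\ge1$, we have $|\sin\vartheta|/y\le|\sin\vartheta|/\max(1,\vartheta)\le\sin1$. This gives $m/4\le g(x)\le m$. ∎

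**Lemma 9.** *Let $\tilde\Sigma=X^TW_kX/n$ and $G=g(\Sigma)$. Let $d\ge2$ be an integer with $e^{10k}d\log p\le cn$, for a sufficiently small $c$. With probability at least $1-1/p$, the hypotheses of Lemma 8 hold and, for all $\Delta\in\mathbb R^p$ and $a\in\mathbb R$,*

$$|v^T(\tilde\Sigma-G)v|\le\tfrac14v^TGv+\frac Md\|\Delta\|_1^2,\qquad v=\Delta+ab.$$

**Proof.** The map $z\mapsto n/\operatorname{Tr}(XX^T/n+zI)^{-1}$ is at least $z$. Its derivative is at least $1$ by the Cauchy–Schwarz inequality. This gives the lower bounds on the $\kappa_j$ and on their spacings.

There are at most $p^d$ subspaces spanned by $b$ and $d$ coordinate vectors. For each subspace and each $j$, take a $1/4$-net of its unit sphere in the norm defined by $\bar K_j$, with at most $9^{d+1}$ points. Apply Lemma 7 at $z_j$ with $t=Cd\log p$ and take a union bound.

With probability at least $1-1/p$, and with $\eta=C\sqrt{d\log p/n}$, we get $|\kappa_j\bar a_j-1|\le\eta$. In particular $\kappa_j\le3z_j\le6z_0$. On the same event, for $v$ in any of these subspaces,

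$$\big|v^T\{K_j-\Sigma(\Sigma+\kappa_jI)^{-1}\}v\big|\le C\eta\,v^T\Sigma(\Sigma+z_0I)^{-1}v.$$

Since $mx/(x+z_0)\le6\min(x,m)\le24g(x)$, summing with the weights $m\pi_j$ gives

$$|v^T(\tilde\Sigma-G)v|\le Ce^{5k}\eta\,v^TGv\le\tfrac14v^TGv.$$

We extend this by Maurey's sampling argument, as in Oliveira (2016). Both matrices $B=G/4\pm(\tilde\Sigma-G)$ are nonnegative on the subspaces above. Because $d\ge2$ and $G\preceq\Sigma$, their entries are at most $M/2$ in absolute value.

For $\Delta\ne0$, let $\Delta'$ be the average of $d$ independent vectors equal to $\|\Delta\|_1\operatorname{sign}(\Delta_i)e_i$ with probability $|\Delta_i|/\|\Delta\|_1$. Then

$$0\le\mathbb E(\Delta'+ab)^TB(\Delta'+ab)=v^TBv+\operatorname{Tr}(B\operatorname{Cov}\Delta')\le v^TBv+M\|\Delta\|_1^2/d.$$

The two choices of sign give the claim. ∎

### A.3 Proofs

**Proof of Theorem 2.** It suffices to obtain each of the two terms separately.

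For the first, take $\Sigma=I$, $b=0$ and $\beta=\tau\omega$, where $\omega$ ranges over the Varshamov–Gilbert set in $\{0,1\}^p$. The divergences are at most $ns\tau^2/\sigma^2$. Fano's inequality applies with $\tau=c\sigma\sqrt{\log(p/s)/n}$.

For the second, assume $\rho>0$ and put

$$\Lambda=\log\Big(e+\frac{\min(n,p\rho^2/\sigma^2)}{s\log(n/s)}\Big),\qquad k=\lceil C_2\Lambda\rceil,\qquad\mu=\Big\lfloor\frac p{20n}\Big\rfloor,$$

where $C_2$ is a large absolute constant.

*Case 1: $\mu<163k^2$.* Then $L(n/s)\ge c\sqrt{p/n}$. Take $\Sigma=I$ and $\beta=-b=\pm\rho1_S/\sqrt s$ with $|S|=s$. The two models give the same distribution of the data. Under one of them, the error is at least $\rho s^{1/r-1/2}$ with probability at least $1/2$, which suffices.

*Case 2: $\mu\ge163k^2$.* Use the construction of Section A.1 with $\tau=\rho\sqrt\mu/(6k\sqrt s)$. Since $k\le C\log(n/s)$, (D1) with $c_0$ small gives $N/s\ge\sqrt{n/s}\ge C_1$. Since $ns\tau^2\le p\rho^2$, the left side of (A.4) is at most $e^{\Lambda-k/21}s\log(n/s)$. So (A.4) holds for $C_2$ large.

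Let the columns of $Q\in\mathbb R^{(p-N)\times q}$ be the normalized indicators of $q$ disjoint blocks of size $\mu$. With an independent standard Gaussian matrix $Z$, set

$$X=\big(\sqrt6X^\circ,\ \sqrt\mu HQ^T+Z(I-QQ^T)\big),$$

$$\beta=\Big(\frac{\tau\omega}{\sqrt6},\,0\Big),\qquad b=\Big(0,\,-\frac\tau{\sqrt\mu}Q\sum_j\omega_jV_jw\Big).$$

Then $Y=X(\beta+b)+\epsilon$. Fix $V$ with $\|V\|\le3$. By (A.3), $\Sigma\succeq I$ and $\Sigma_{jj}\le6$. By (A.1), $\|b\|_2\le3\sqrt3\,k\tau\sqrt{s/\mu}\le\rho$. So the model belongs to $\mathcal P(s,\rho,\sigma)$.

An estimator of $\beta$ yields a randomized estimator of $\omega$ based on $(X^\circ,H,Y)$. Proposition 6 gives an error of at least

$$\frac{\tau s^{1/r}}{4\sqrt6}\ge\frac{c\,s^{1/r}\rho}{\Lambda}\sqrt{\frac p{ns}}.$$

In this case $\Lambda=L(n/s)$, which finishes the proof. ∎

**Proof of Theorem 3.** Take $d=\lceil640Msk\rceil$. Our choice of $k$ gives

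$$ke^{10k}\le e^{11}\big(e+n/(s\log p)\big)^{11/12}.$$

Under (D1), Lemma 9 therefore applies both to $W_k$ and to $W_1$. We treat the two steps of the estimator together, writing $W$, $m$ and $\lambda$ for the quantities of the step in question.

Since $k\le2\sqrt{p/n}$, Lemma 8 gives $m\ge1$ and hence $G\succeq I/4$. It also gives $b^TGb\le m\rho^2\le s\lambda^2$ when $C_0^2\ge6M$. Further, $\|W_k\|\le6e^{5k}$ and $\|W_1\|\le6e^5$.

With probability at least $1-1/p$, all columns of $X$ have squared norm at most $4Mn$. Conditioning on $X$ and using Gaussian tails, we get $\|2X^TW\epsilon/n\|_\infty\le\lambda/4$ in both steps, for $C_0$ large. All these events hold together with probability at least $1-C/p$.

Let $\Delta$ be the estimation error of a step in which $\beta$ is feasible. Insert $\beta'=\beta$ in (3.2), and use $\|\beta\|_1-\|\beta+\Delta\|_1\le2\sqrt s\|\Delta\|_2-\|\Delta\|_1$ and $b^T\tilde\Sigma b\le\frac54s\lambda^2$. This gives

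$$\Delta^T\tilde\Sigma\Delta+(\Delta-b)^T\tilde\Sigma(\Delta-b)+\tfrac34\lambda\|\Delta\|_1\le\tfrac54s\lambda^2+2\lambda\sqrt s\|\Delta\|_2. \tag{A.5}$$

Apply Lemma 9 to the two quadratic forms, and use $2\lambda\sqrt s\|\Delta\|_2\le\|\Delta\|_2^2/16+16s\lambda^2$. We obtain

$$\tfrac18\|\Delta\|_2^2+\tfrac34\lambda\|\Delta\|_1\le18s\lambda^2+\frac{2M}d\|\Delta\|_1^2. \tag{A.6}$$

In the first step $\tilde\Sigma\succeq0$, so (A.5) gives $\|\Delta\|_1\le2s\lambda+3\sqrt s\|\Delta\|_2$. The last term of (A.6) is then at most $s\lambda^2+\|\Delta\|_2^2/16$. Hence

$$\tfrac1{16}\|\Delta\|_2^2+\tfrac12\lambda\|\Delta\|_1\le19s\lambda^2. \tag{A.7}$$

This proves the claim for $\hat\beta^{(1)}$ and shows that $\beta$ is feasible in the second step.

In the second step, $\|\Delta\|_1\le80s\lambda_1\le80sk\lambda_k$. The last term of (A.6) is thus at most $\lambda_k\|\Delta\|_1/4$, and (A.7) holds again. So $\|\Delta\|_r\le Cs^{1/r}\lambda_k$. Finally, $k\ge L(p)/12$ and $L(p)\le\log(e+R^2)$, and

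$$e^{5k}\le e^5(e+R^2)^{5/12}\le C\big(1+R/L(p)\big).$$

Since $R\sigma\sqrt{\log p/n}=\rho\sqrt{p/(ns)}$, the stated bound follows. ∎

**Proof of Theorem 1.** Under (D1) and (D2), the quantities $\log(p/s)$, $\log(n/s)$ and $\log(e+n/(s\log p))$ are all of order $\log p$. Hence

$$L(n/s)\asymp L(p)\asymp\min\{\sqrt{p/n},\ \log(e+R),\ \log p\},$$

and Theorems 2 and 3 match. The last claim holds because $R/\log(e+R)$ is bounded only if $R$ is bounded. ∎

**Proof of Theorem 4.** *The model.* Let $q=10n$ and $\mu=\lfloor p/(20n)\rfloor\ge2$. Let the columns of $Q\in\mathbb R^{p\times q}$ be normalized indicators of disjoint blocks of size $\mu$, and complete $Q$ to an orthogonal matrix $(Q,Q_\perp)$. Take $\Sigma=I+(\mu-1)QQ^T$, whose diagonal is at most $2$. Then

$$X=\sqrt\mu Z_1Q^T+Z_2Q_\perp^T$$

with independent standard Gaussian matrices $Z_1,Z_2$.

Let $S$ contain one index from each of $s$ blocks, and let $u=1_S/\sqrt s$. Put $a_1=\sqrt\mu Q^Tu$ and $a_2=Q_\perp^Tu$, so that $\|a_1\|_2=1$ and $\|a_2\|_2^2=1-1/\mu$. Put $v_i=Z_ia_i$ and $v=Xu=v_1+v_2$. Choose

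$$\beta=\rho\sqrt{sp/n}\;1_S,\qquad b=-\rho Qa_1,$$

so that $Xb=-\rho\sqrt\mu\,v_1$. The noise level plays no role below.

*Flattening the transformation.* Let $A=F^TF$ and $d=c_3s\log(p/n)$, with $c_3$ chosen below. If $\operatorname{rank}A>d$, let $P=A(A+tI)^{-1}$, with $t>0$ chosen so that $\operatorname{Tr}P^2=d$. Then $\operatorname{Tr}P\ge d$. Otherwise, let $P$ be the projection on the range of $A$. In both cases $P$ is a function of $XX^T$ and $\operatorname{Tr}P^2\le d$.

We claim that, for $d$ and $n$ large, with probability at least $0.9$,

$$\|Pv\|_2\le C\sqrt d, \tag{A.8}$$

and, if $\operatorname{rank}A>d$, also

$$v^TPv_1\ge c\operatorname{Tr}P,\qquad\|X^TPv\|_\infty\le C\Big(\frac{\operatorname{Tr}P}{\sqrt s}+\sqrt{d\log p}\Big). \tag{A.9}$$

The constants here do not depend on $c_3$.

To see this, let $q_1=q$ and $q_2=p-q$. Condition on the matrices $B_i=Z_iZ_i^T/q_i$, which determine $P$. Their eigenvalues lie in $[c,C]$ with probability at least $1-Ce^{-cn}$. By rotation invariance, $v_1$ and $v_2$ are conditionally independent, and $v_i$ is distributed as $\|a_i\|_2B_i^{1/2}\xi_i\sqrt{q_i}/\chi_i$. Here $\xi_i$ consists of the first $n$ entries of a standard Gaussian vector in $\mathbb R^{q_i}$, and $\chi_i$ is the norm of that vector.

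The ratios $\sqrt{q_i}/\chi_i$ concentrate at $1$, so Markov's inequality gives (A.8). The forms $\xi_i^TB_i^{1/2}PB_j^{1/2}\xi_j$ have variance at most $Cd$. Their means are of order $\operatorname{Tr}P$ if $i=j$ and zero otherwise. When $\operatorname{Tr}P\ge d$, Chebyshev's inequality gives the first bound in (A.9), together with $|v^TPv_i|\le C\operatorname{Tr}P$.

The $l$-th column of $X$ is $Z_1a_{1l}+Z_2a_{2l}$, where $a_{1l}=\sqrt\mu Q^Te_l$ and $a_{2l}=Q_\perp^Te_l$. These vectors satisfy $\|a_{il}\|_2\le1$ and $|a_{il}^Ta_i|\le1/\sqrt s$. Their components along $a_i$ therefore contribute at most $C\operatorname{Tr}P/\sqrt s$ to $|X_l^TPv|$.

Now condition also on $v_1$ and $v_2$. The law of $Z_i$ remains invariant under rotations fixing $a_i$. So the part of $Z_i^TPv$ orthogonal to $a_i$ has a uniform direction in dimension $q_i-1$. By (A.8), its length is at most $C\sqrt{q_id}$. Spherical concentration and a union bound over $l$ bound the remaining contributions by $C\sqrt{d\log p}$. This proves the claim.

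At least $p/2$ columns of $X$ are i.i.d. standard Gaussian. The Gaussian quotient property (Foucart and Rauhut, 2013, Theorem 11.19), in its dual form, shows that with probability at least $1-e^{-cn}$,

$$\|X^T\eta\|_\infty\ge c\sqrt{\log(p/n)}\,\|\eta\|_2\quad\text{for all }\eta\in\mathbb R^n. \tag{A.10}$$

Given $X$, we have $v^TP\epsilon\le0$ with probability at least $1/2$. All these events hold together with probability at least $1/3$, and none of them involves $\lambda$.

*Optimality conditions.* Let $\hat\beta$ solve (3.1) for some $\lambda>0$. If $\hat\beta_j\le0$ for some $j\in S$, the claimed bound is immediate. Otherwise, the Karush–Kuhn–Tucker conditions show that

$$\eta=\frac2{n\lambda}A(Y-X\hat\beta)$$

satisfies $\|X^T\eta\|_\infty\le1$ and $v^T\eta=\sqrt s$. By (A.8) and (A.10), $|v^TP\eta|\le C\sqrt{c_3s}$. Fix $c_3$ so that this is at most $\sqrt s/2$. The assumption $p\ge Cn$ then makes $d$ as large as was needed above.

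We have shown that $v^T(I-P)\eta>0$. This excludes $\operatorname{rank}A\le d$, because in that case $P\eta=\eta$. So $(I-P)A=tP$, and $v^TP(Y-X\hat\beta)>0$. Substituting for $Y$ gives

$$\rho\sqrt\mu\,v^TPv_1<v^TP\epsilon-v^TPX(\hat\beta-\beta)\le\|X^TPv\|_\infty\|\hat\beta-\beta\|_1.$$

By (A.9) and $\operatorname{Tr}P\ge d$,

$$\|\hat\beta-\beta\|_1\ge\frac{c\rho\sqrt\mu}{s^{-1/2}+\sqrt{(\log p)/d}}\ge c\rho\sqrt{\frac{sp}n}\sqrt{\frac{\log(p/n)}{\log p}},$$

as required. ∎

**Proof of Corollary 5.** Condition (D1) holds for large $n$, because $s\log p/n\le p^{-1/\alpha}\log p$.

*Upper bounds.* Let $\gamma'=\min(\gamma,\sqrt{p/n})$. By (2.1), we may apply Theorem 3 with $\rho=\sqrt2/\gamma'$ and $\sigma=\sqrt2$. Then $p\rho^2/\sigma^2\ge n$, so $L(p)\asymp\log p$ and

$$\|\hat\beta-\beta\|_r\le Cs^{1/r-1/2}\big(\sqrt{s\log p/n}+\gamma_*/\gamma'\big).$$

This gives part 1 and the upper bound in part 3.

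*Part 2.* Apply Proposition 6 with $\sigma=1$, $\tau=(2s)^{-1/2}$ and $k=\lceil42\log(n/s)\rceil$. Its conditions hold for large $n$. In the notation of the proof of Theorem 2, take

$$X=(\sqrt6X^\circ,\ \sqrt\mu HQ^T+Z),\qquad\beta=(\tau\omega/\sqrt6,\,0).$$

Fix $V$ with $\|V\|\le3$ and use the standardized rows of $H$ as confounders. Given $h$, the $x_j$ are independent with variance $1/3$, since $\|\zeta(x,0)\|_2^2=3x^2$. Hence $\Sigma_E=\operatorname{diag}(2I_N,I)$. By (A.3), $\Sigma_{jj}\le6$ and

$$\Gamma\Gamma^T\succeq\mu\operatorname{Cov}(h\mid V)\succeq\frac{\mu}{163k^2}I\succeq c^2\gamma_*^2I.$$

The confounding term in one response is $-\tau\sum_j\omega_j(\varphi-\psi)^T\zeta(x_j,V_j^Th)$. Its square is at most $2s\tau^2\mathcal E_V(x,h)=\mathcal E_V(x,h)$. Since $\mathcal E_V$ is the precision form, its variance $\|\delta\|_2^2$ is at most $1$. So the model belongs to $\mathcal C(s,\gamma)$, and Proposition 6 gives an $\ell_2$-error of at least $\tau\sqrt s/(4\sqrt6)=1/(8\sqrt3)$.

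*Lower bound in part 3.* In the notation of the proof of Theorem 4, take $\Gamma=\sqrt{\mu-1}\,Q^T$, $\Sigma_E=I$ and $\delta=-a_1$. Then $b=-\rho Qa_1$ with $\rho=\sqrt{\mu-1}/\mu\asymp\sqrt{n/p}$. With the same $\beta$, this is the model of Theorem 4. It belongs to $\mathcal C(s,\sqrt{p/n}/10)$ for large $n$, and the bound of that theorem is at least $c\sqrt s$. ∎
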